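\documentclass{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\impl}{\supset}
\newcommand{\To}{\Rightarrow}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\tg}{\mathsf{tg}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\EMPTY}{\mathsf{EMPTY}}
\newcommand{\FINHAB}{\mathsf{FINHAB}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}

\title{Inhabitation in Simply-Typed Lambda-Calculus with Few Atoms:\\ Emptiness, Finiteness and Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inhabitation problems are studied in terms of the length $n$ of a simple type and its number $k$ of distinct atoms. Emptiness and finiteness of the set of long normal inhabitants are decidable in polynomial time for $k\le\log^*n-4$, and $\mathsf{NP}$-complete for $k\le\log^*n+4$. With $\log^*n+g(n)$ atoms, both are complete for nondeterministic time $n^{O(g(n))}$ with simultaneous polynomial space, for every nondecreasing, polynomial-time computable $g$ with $4\le g(n)\le n+4$. For fixed $k$, both can be decided by a finite-valued recursion on the type, and the least number of values is a tower of height $k\pm O(1)$. Counting behaves differently. Already for two atoms, no recursion on types by polynomial operations on finitely many numbers computes the finite counts. They can be computed in time $n^{O(k)}$, and under the exponential time hypothesis the exponent cannot be made $o(k)$, even for counts of polynomial length.
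\end{abstract}

\section{Introduction}

This paper is about the cost of three questions on a simple type $A$. Does $A$ have no inhabitant? Does it have only finitely many? If so, how many? (Inhabitants are $\eta$-long $\beta$-normal terms.) Esp\'{\i}rito Santo, Matthes and Pinto \cite{EMP} answer all three in one way. They build a finite term $\mathcal F(A)$ representing the search space and run a structural recursion on it: a predicate for each decision problem, and a function made of sums and products for the count. The recursions are simple, but $\mathcal F(A)$ can have superpolynomial size even when $A$ has a single atom. We ask how far this can be improved. Can the recursions run on $A$ itself? And how fast can any method be?

The answers depend on the number $k$ of distinct atoms. The decision problems are $\mathsf{PSPACE}$-complete \cite{Sta,Hir}, by reductions that use polynomially many atoms. At the other end, Diego \cite{Diego} showed that there are only finitely many implicational formulas in $k$ atoms up to logical equivalence, so emptiness is easy for fixed $k$. This does not settle finiteness or counting, which are not invariant under equivalence. It also leaves the range between constantly many and polynomially many atoms, for which we know of no earlier classification.

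Section~\ref{sec:inhab} treats the decision problems. For fixed $k$, a finite-valued recursion on $A$ does decide them, but it needs a tower of values of height about $k$. Unless $\mathsf P=\mathsf{NP}$, no algorithm that is polynomial in the length $n$ avoids this tower: the problems are in $\mathsf P$ with $\log^*n-4$ atoms and $\mathsf{NP}$-complete with $\log^*n+4$ atoms. From there on, each further atom is worth a polynomial factor of nondeterministic time. Precisely, for nondecreasing, polynomial-time computable $g$ with $4\le g(n)\le n+4$, the problems with $\log^*n+g(n)$ atoms are complete for nondeterministic time $n^{O(g(n))}$ in polynomial space. This is our main result, Theorem~\ref{thm:main}. Section~\ref{sec:counting} shows that counting is harder in both respects. It admits no polynomial recursion on types with two atoms, and it is $\#\mathsf{W}[1]$-hard in $k$.

In short: (i) for fixed $k$, the representation $\mathcal F(A)$ can be eliminated from the decision procedures of \cite{EMP}, at a price that we determine up to an additive constant in the height of a tower; (ii) it cannot be eliminated in this way from the counting function; (iii) as atoms are added, the decision problems reach $\mathsf{NP}$ almost at once, and then climb to $\mathsf{PSPACE}$ along an explicit scale.

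\section{Background}\label{sec:background}

We first fix the calculus. We then recall two classical tools in the form we need, with proofs in the appendix, and end with notation for complexity.

\subsection{Types and inhabitants}

Types are built from atoms $p,q,\dots$ by $\impl$. Every type is uniquely of the form $B_1\impl\cdots\impl B_m\impl p$ with $m\geq 0$, written $\vec B\impl p$. The $B_i$ are its \emph{premisses} and $p$ is its \emph{target}. We write $\tg(A)$ for the target of $A$, and $q^{[i]}\impl B$ for $q\impl\cdots\impl q\impl B$ with $i$ copies of $q$. The \emph{length} $|A|$ is the number of occurrences of atoms. The \emph{number of atoms} always means the number of distinct ones.

Inhabitants are as in \cite{EMP}, up to $\alpha$-equivalence. The term $\lambda x^A.t$ inhabits the sequent $\Gamma\To A\impl B$ if $t$ inhabits $\Gamma,x:A\To B$. The term $x\langle t_1,\dots,t_m\rangle$ inhabits $\Gamma\To p$ if $(x:\vec B\impl p)\in\Gamma$ and each $t_i$ inhabits $\Gamma\To B_i$. We omit variable names and treat contexts as multisets of types. The number $\#(\Gamma\To A)\in\Nat\cup\{\infty\}$ of inhabitants satisfies, with $0\cdot\infty=0$,
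\begin{equation}\label{eq:count}
\#(\Gamma\To A\impl B)=\#(\Gamma,A\To B),\qquad
\#(\Gamma\To p)=\sum_{(\vec B\impl p)\in\Gamma}\ \prod_i\#(\Gamma\To B_i).
\end{equation}
We write $\#(A)$ when $\Gamma$ is empty, and pass freely between the type $\vec B\impl p$ and the \emph{atomic} sequent $\vec B\To p$. A type or sequent is \emph{empty}, \emph{finite} or \emph{infinite} if its set of inhabitants is. The problems $\EMPTY$ and $\FINHAB$ ask whether a given type is empty, respectively finite.

We write $\Gamma\vdash A$ for $\#(\Gamma\To A)>0$. By normalization, this is derivability in intuitionistic implicational logic \cite{Hin}. It is therefore closed under weakening, contraction, cut and substitution, and it is sound for Kripke models.

The term $\mathcal F(A)$ of \cite{EMP} unfolds the search described by (\ref{eq:count}) until a sequent repeats, up to multiplicities. If $A$ has target $p$ and premisses $((p^{[i]}\impl p)\impl p)\impl p$ for $1\le i\le m$, the types $p^{[i]}\impl p$ can enter the context in any order. So $\mathcal F(A)$ has at least $m!$ branches, while $|A|=O(m^2)$. We make no further use of $\mathcal F$.

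\subsection{Paths in the search space}

A \emph{step} leads from $\Gamma\To p$ to $\Gamma,\vec C\To q$ if some $H\in\Gamma$ with target $p$ has the premiss $\vec C\impl q$, and \emph{all} premisses of $H$ are derivable from $\Gamma$. Both ends of a step are thus derivable. A \emph{path} of length $d$ consists of $d$ consecutive steps, and its \emph{conclusions} are the $d+1$ atoms on the right of its sequents. Multiplicities in $\Gamma$ do not affect which steps are available.

The \emph{height} of $\lambda x.t$ is that of $t$. The height of $x\langle\rangle$ is $0$, and any other application has height one more than its highest argument. The next lemma is a form of Ben-Yelles' stretching lemma \cite{BY,Hin}.

\begin{lemma}[Stretching]\label{lem:stretch}
For an atomic sequent $\sigma$ with at most $k$ atoms, the following are equivalent: (a) $\sigma$ is infinite; (b) $\sigma$ has arbitrarily long paths; (c) $\sigma$ has a path of length $k$; (d) some path from $\sigma$ repeats a conclusion. If $\sigma$ is finite, all its inhabitants have height less than $k$.
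\end{lemma}

\subsection{A finite Kripke model}

Let $Q$ be a set of $k\ge1$ atoms. The set $W(Q)$ of \emph{worlds} is defined inductively: it contains each pair $(F,X)$ where $\emptyset\ne F\subseteq Q$ and $X$ is a set of worlds $(F',X')$ with $F'\subsetneq F$. The order is generated by $(F,X)\le v$ for $v\in X$. The world $(F,X)$ forces exactly the atoms outside $F$. This is a Kripke model, and $\sem A$ denotes the set of worlds forcing $A$. Thus $w\in\sem{\vec B\impl p}$ iff every $v\ge w$ that forces all $B_i$ forces $p$.

\begin{definition}[Witness]
Let $\Sub$ be a finite set of types over $Q$ closed under subformulas, and let $\Gamma\cup\{p\}\subseteq\Sub$. A witness for $\Gamma\To p$ consists of
\begin{itemize}
\item a set $\Delta$ with $\Gamma\subseteq\Delta\subseteq\Sub$ and $p\notin\Delta$;
\item for each $H\in\Delta$ with $\tg(H)\notin\Delta$, a chosen premiss $\vec C\impl r$ of $H$.
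\end{itemize}
A chosen premiss is local if $\vec C\subseteq\Delta$ and $r\notin\Delta$. Each chosen premiss that is not local gives the obligation $\Delta,p,\vec C\To r$.
\end{definition}

The following is essentially the argument behind Diego's theorem, in Urquhart's version \cite{Urq}.

\begin{lemma}[Refutation]\label{lem:refute}
The following are equivalent: (a) $\Gamma\nvdash p$; (b) $\Gamma\To p$ has a witness none of whose obligations is derivable; (c) some world of $W(Q)$ forces $\Gamma$ but not $p$. Consequently, for sequents over $Q$, $\Gamma\vdash A$ iff every world forcing $\Gamma$ forces $A$.
\end{lemma}

\subsection{Towers and complexity classes}

Put $\tow(j)=1$ for $j\le0$ and $\tow(j+1)=2^{\tow(j)}$ for $j\geq0$. Let $\log^*n$ be the least $j\ge0$ with $\tow(j)\ge n$, so that $\tow(\log^*n-1)<n$ for $n\ge2$.

\begin{lemma}\label{lem:worlds}
The number $\omega_k=|W(Q)|$ satisfies $(4k\cdot2^{\omega_k})^{2k}\le\tow(k+3)$.
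\end{lemma}

A function $g:\Nat\to\Nat$ is \emph{admissible} if it is nondecreasing, computable in time polynomial in $n$, and satisfies $4\le g(n)\le n+4$. The class $\mathsf N[g]$ consists of the languages accepted by a nondeterministic Turing machine that runs simultaneously in time $n^{O(g(n))}$ and space $n^{O(1)}$. For constant $g$, this is $\mathsf{NP}$. Completeness refers to polynomial-time many-one reductions.

\section{The decision problems}\label{sec:inhab}

Our approach rests on the fact that atoms play two roles in the search for an inhabitant. Some only record information in the context. We show that any number $N$ of these can be simulated with $\log^*N+3$ atoms. The others mark the progress of the search, and each can be used up only once. After $d$ levels of a refutation, or of a path without repetition, $d$ atoms have become derivable and can be merged into one. Once slightly fewer than $\log^*n$ atoms remain, a recursion on the type finishes the work in polynomial time. The two observations give matching lower and upper bounds.

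\subsection{Trading atoms for types}

\begin{definition}[Codes]
Fix code atoms $c_1,\dots,c_4$ of level $0$, and a code atom $e_j$ of level $j$ for each $j\ge1$. Put
\[
K_0=\{c_1,c_2,c_3,c_4\},\qquad
K_{j+1}=\{\vec S\impl e_{j+1}\mid S\subseteq K_j,\ |S|=\lfloor m_j/2\rfloor\},
\]
where $m_j=|K_j|$ and $\vec S$ lists $S$ once, in a fixed order.
\end{definition}

The set $K_j$ uses $j+4$ atoms. For example, seven atoms give $184756$ codes, each of length $101$.

\begin{lemma}\label{lem:codesize}
We have $m_j\ge\tow(j+1)$. Given $N$, one can list $N$ members of $K_j$, for the least $j$ with $m_j\ge N$, in time polynomial in $N$.
\end{lemma}
\begin{proof}
The estimates are in the appendix.
\end{proof}

Codes of one level behave like distinct atoms, even as regards the number of inhabitants.

\begin{lemma}\label{lem:code}
Suppose that every member of $\Gamma$ whose target is a code atom of level at most $j$ belongs to $K_j$. Then, for $L\in K_j$, $\#(\Gamma\To L)$ is the multiplicity of $L$ in $\Gamma$.
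\end{lemma}
\begin{proof}
By induction on the level. Level $0$ is immediate from (\ref{eq:count}). At level $j+1$, let $L=\vec S\impl e_{j+1}$. No member of $\Gamma$ has a target of level at most $j$. So the induction hypothesis applies to $\Gamma,\vec S$: for $L'\in K_j$, the number $\#(\Gamma,\vec S\To L')$ is $1$ if $L'\in S$, and $0$ otherwise. Hence
\[
\#(\Gamma\To L)=\sum_{(\vec T\impl e_{j+1})\in\Gamma}\ \prod_{L'\in T}\#(\Gamma,\vec S\To L')
\]
counts the members $\vec T\impl e_{j+1}$ of $\Gamma$ with $T\subseteq S$. As $|T|=|S|$, these are the copies of $L$.
\end{proof}

The \emph{goals} and \emph{hypotheses} of $A$ are generated as follows: $A$ is a goal, premisses of goals are hypotheses, and premisses of hypotheses are goals. An atom $a$ of $A$ is a \emph{flag} if no hypothesis other than $a$ itself has target $a$.

\begin{proposition}[Compression]\label{prop:compress}
Given $A$ and $N\ge2$ of its flags, one can compute in polynomial time a substitution $\theta$ that replaces these flags by types over at most $\log^*N+3$ new atoms, such that $\#(A\theta)=\#(A)$.
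\end{proposition}
\begin{proof}
Take the code atoms fresh for $A$, and let $\theta$ map the $N$ flags injectively into $K_j$, with $j$ least such that $m_j\ge N$. By Lemma~\ref{lem:codesize} this takes polynomial time, and $j+4\le\log^*N+3$.

Let $\Gamma$ consist of hypotheses of $A$, let $B=\vec C\impl p$ be a goal, and put $\Delta=\Gamma,\vec C$. We compare the inhabitants of $\Gamma\To B$ and $\Gamma\theta\To B\theta$. Removing the abstractions for $\vec C$ and $\vec C\theta$ leaves inhabitants of $\Delta\To p$ and $\Delta\theta\To p\theta$.

Suppose $p$ is one of the $N$ flags. Then $\#(\Delta\To p)$ is the multiplicity of $p$ in $\Delta$. The members of $\Delta\theta$ with a code atom as target are exactly the images of these flags. So $\#(\Delta\theta\To p\theta)$ is the same number, by Lemma~\ref{lem:code} and injectivity.

Otherwise $p\theta=p$. A member $H$ of $\Delta$ has target $p$ iff $H\theta$ has, and then the premisses of $H\theta$ are the images of those of $H$, which are goals. So on both sides an inhabitant consists of a choice among the same head variables, and of inhabitants of corresponding pairs of sequents of the form considered.

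The two families of inhabitants are thus generated by the same inductive clauses from base cases that are in bijection. Structural recursion extends this to a bijection for every $\Gamma$ and $B$, and in particular for $A$.
\end{proof}

\subsection{Deciding by recursion on the type}

A \emph{finite recursion} over $Q$ is a map $s$ from the types over $Q$ to a finite set such that $s(B\impl A)$ depends only on $s(B)$ and $s(A)$. It \emph{decides} a problem if $s(A)$ determines the answer for $A$. For instance, $A\mapsto\sem A$ decides $\EMPTY$. It does not decide $\FINHAB$, since $p\impl p$ and $(p\impl p)\impl p\impl p$ have the same value. We add the information needed to recognize paths.

\begin{definition}[Summary]
Let $U(A)$ be the set of worlds forcing all premisses of $A$. The label of $A$ is $(\tg(A),U(A))$. A pattern is an ordered tree with at most $2k$ nodes, each labelled by an atom of $Q$ and a subset of $W(Q)$. A type matches a pattern if its label is that of the root and each immediate subtree is matched by some premiss of the type; one premiss may serve several subtrees. Let $M(A)$ be the set of patterns matched by some premiss of $A$. The summary of $A$ is $s(A)=(\tg(A),U(A),M(A))$.
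\end{definition}

There are fewer than $4^{2k}$ ordered trees with at most $2k$ nodes, and $k\cdot2^{\omega_k}$ labels. By Lemma~\ref{lem:worlds}, there are at most $\tow(k+3)$ patterns.

\begin{lemma}\label{lem:summary}
The summary is a finite recursion deciding $\EMPTY$ and $\FINHAB$. Each recursion step, and the extraction of the answers, takes time $\tow(k+3)^{O(1)}$.
\end{lemma}
\begin{proof}
The label of $B$ determines $\sem B$, and $s(B)$ determines which patterns $B$ matches. So
\[
s(B\impl A)=\bigl(\tg(A),\ \sem B\cap U(A),\ M(A)\cup\{\tau\mid B\text{ matches }\tau\}\bigr)
\]
is a recursion step within the time bound. By Lemma~\ref{lem:refute}, $A$ is empty iff $U(A)\not\subseteq\sem{\tg(A)}$.

By Lemma~\ref{lem:stretch}, $A$ is infinite iff it has a path of length $k$. Put $B_0=A$. Such a path is given by types $H_i,B_i$ and indices $0\le\pi(i)<i$, for $1\le i\le k$, such that
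\begin{enumerate}
\item[(i)] $H_i$ is a premiss of $B_{\pi(i)}$, and $B_i$ is a premiss of $H_i$;
\item[(ii)] $\tg(H_i)=\tg(B_{i-1})$ and $U(B_0)\cap\dots\cap U(B_{i-1})\subseteq U(H_i)$.
\end{enumerate}
Indeed, the context before step $i$ consists of the premisses of $B_0,\dots,B_{i-1}$. By Lemma~\ref{lem:refute}, the inclusion in (ii) says that this context derives all premisses of $H_i$.

Condition (ii) involves only labels. Go through all choices of $\pi$ and of $2k$ labels that, with the label of $A$, satisfy (ii). There are at most $k!\,(k\cdot2^{\omega_k})^{2k}\le\tow(k+3)^2$ choices. Each defines a labelled tree, in which the node for $H_i$ is a child of the node for $B_{\pi(i)}$ and has the node for $B_i$ as its only child. Types with these labels satisfying (i) exist iff all immediate subtrees of the root belong to $M(A)$.
\end{proof}

\begin{theorem}[Recursion on types]\label{thm:recursion}\quad
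\begin{enumerate}
\item $\EMPTY$ and $\FINHAB$ are decidable in time $(\tow(k+3)\cdot n)^{O(1)}$ on types of length $n$ with $k$ atoms.
\item For either problem and $k\ge5$, the least number of values of a finite recursion deciding it over $k$ atoms lies between $\tow(k-3)$ and $\tow(k+5)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Lemma~\ref{lem:summary} gives 1. It also gives the upper bound in 2, as there are at most $\tow(k+3)\cdot\tow(k+4)$ summaries.

For the lower bound, use the $k-1$ atoms of $K_{k-5}$ and one more atom $p$. For $S\subseteq K_{k-5}$, put $A_S=\vec S\impl p$. Let $L\in K_{k-5}$. By Lemma~\ref{lem:code}, the type $(p\impl p)\impl(L\impl p)\impl A_S$ is infinite if $L\in S$ and empty otherwise. So a recursion deciding either problem gives distinct values to all $A_S$, and there are $2^{m_{k-5}}\ge\tow(k-3)$ of them.
\end{proof}

\subsection{Certifying emptiness and finiteness}

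To \emph{merge} a nonempty set $P$ of atoms is to apply the substitution that sends all members of $P$ to one fixed $o\in P$.

\begin{lemma}[Merging]\label{lem:merge}\quad
\begin{enumerate}
\item Let $\theta$ merge $P$, and let $\Gamma\vdash a$ for all $a\in P$. Then $\Gamma\vdash B$ iff $\Gamma\theta\vdash B\theta$.
\item Let $d\ge1$. An atomic sequent $\sigma$ is finite iff every path $\Gamma_0\To p_0,\dots,\Gamma_d\To p_d$ from $\sigma$ has the following property:
\begin{quote}
$(*)$ the atoms $p_0,\dots,p_d$ are distinct, and $\Gamma_d\theta\To p_d$ is finite, where $\theta$ merges $P=\{p_0,\dots,p_{d-1}\}$.
\end{quote}
\end{enumerate}
\end{lemma}
\begin{proof}
1. One direction is closure under substitution. For the other, $\Gamma$ derives $a\impl a\theta$ and $a\theta\impl a$ for every atom $a$, hence $C\impl C\theta$ and $C\theta\impl C$ for every type $C$. So $\Gamma$ derives all members of $\Gamma\theta$, then $B\theta$ by cut, and then $B$.

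2. Suppose $\sigma$ is infinite. It has arbitrarily long paths, but only finitely many of length $d$. So one path of length $d$ has arbitrarily long continuations. If its conclusions are distinct, then $\theta$ maps these continuations to paths from $\Gamma_d\theta\To p_d$, which is therefore infinite. Thus $(*)$ fails.

Conversely, suppose $(*)$ fails for some path. If a conclusion repeats, $\sigma$ is infinite by Lemma~\ref{lem:stretch}. Otherwise $\Gamma_d\theta\To p_d$ has arbitrarily long paths. Note that $\Gamma_d$ derives every atom of $P$, because contexts grow along a path.

Consider a step from $\Delta\theta\To q$, where $\Delta\supseteq\Gamma_d$ and $q\notin P$. It uses $H\theta$ for some $H\in\Delta$ with target $q$. By part 1, $\Delta$ derives all premisses of $H$. So the step is the image of a step from $\Delta\To q$. Hence every path from $\Gamma_d\theta\To p_d$ lifts to a path from $\Gamma_d\To p_d$, at least up to and including the first sequent with conclusion $o$. If some path reaches $o$, its lift reaches a conclusion in $P$, which gives a path from $\sigma$ with a repetition. If none does, we get arbitrarily long paths from $\sigma$. In both cases $\sigma$ is infinite.
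\end{proof}

\begin{proposition}[Certification]\label{prop:upper}
Given an integer $g$ with $0\le g\le n+4$ and a type of length $n$ with at most $\log^*n+g$ atoms, emptiness and finiteness can each be recognized nondeterministically in time $n^{O(g+1)}$ and space $n^{O(1)}$.
\end{proposition}
\begin{proof}
Let $\Sub$ be the set of the fewer than $2n$ subformulas of the type. Multiplicities do not affect emptiness or finiteness, so we treat contexts as subsets of $\Sub$. All sequents then have length $O(n^2)$. Put $d=g+5$. Merging $d$ atoms leaves at most
\[
\log^*n+g-d+1=\log^*n-4
\]
atoms. Since $\tow(\log^*n-1)<n$, Theorem~\ref{thm:recursion} decides both problems for such a merged sequent in time $n^{O(1)}$.

To certify $\Gamma\nvdash p$, guess a witness and recursively certify that its obligations are underivable, one after another. This is correct by Lemma~\ref{lem:refute}. Each level of recursion adds to the context an atom that was not a member of it. So at depth $d$ the context has $d$ distinct atoms as members. There, merge these atoms and decide deterministically, which is correct by Lemma~\ref{lem:merge}.1. The recursion has depth at most $d$ and branching at most $2n$, and only one branch is stored at a time. This gives the bounds for emptiness.

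To certify finiteness, enumerate the \emph{candidate} paths of length $d$, defined like paths but without the derivability conditions. There are $n^{O(d)}$ of them. For each, choose nondeterministically between two checks: guess one of the omitted derivability conditions and certify, as above, that it fails; or verify $(*)$ deterministically. All checks can succeed iff every actual path satisfies $(*)$. By Lemma~\ref{lem:merge}.2, this means that the type is finite. Space is reused between candidates.
\end{proof}

\subsection{Simulating machines}

We now match these bounds, using one atom for each round of a game and flags for everything else.

\begin{definition}[Selection game]
A selection game $G$ is given by disjoint finite sets $X_1,\dots,X_d$ of Boolean variables ($d\geq1$), a number $b\ge1$, and a set of conflicts. Its marks are the symbols $x^0,x^1$ for each variable $x$, and $s_{i,j}$ for $1\le i<d$ and $1\le j\le b$. A conflict is a set of marks.

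In round $i$, Eve gives a value $v$ to each $x\in X_i$, which raises the mark $x^v$. Then, if $i<d$, Adam selects some $j$, which raises $s_{i,j}$. Eve wins if, after round $d$, no conflict consists only of raised marks.
\end{definition}

Regard the marks as atoms, and take further atoms $p_1,\dots,p_d$. Let $A_G$ have target $p_1$ and the following list $\Gamma_G$ of premisses:
\begin{align}
&(x^0\impl p_i)\impl(x^1\impl p_i)\impl p_i&&\text{for }x\in X_i,\label{eq:ask}\\
&(s_{i,j}\impl p_{i+1})\impl p_i&&\text{for each mark }s_{i,j},\label{eq:select}\\
&f_1\impl\cdots\impl f_m\impl p_d&&\text{for each conflict }\{f_1,\dots,f_m\}.\label{eq:conflict}
\end{align}
The hypotheses of $A_G$ are these types and the marks. So all marks are flags.

\begin{lemma}\label{lem:game}
$A_G$ is empty iff Eve has a winning strategy in $G$.
\end{lemma}
\begin{proof}
Fix a winning strategy for Eve. Call $\Gamma_G,\Phi\To p_i$ \emph{safe} if there is a play following this strategy, up to and including Eve's move in round $i$, that raises all members of $\Phi$. The sequent $\Gamma_G\To p_1$ is safe. Suppose some safe sequent is inhabited, and take an inhabitant of least height among all safe sequents. Consider the type of its head variable.

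Case (\ref{eq:ask}). Let $v$ be the value of $x$ in the play. One argument gives a lower inhabitant of $\Gamma_G,\Phi,x^v\To p_i$, which is safe.

Case (\ref{eq:select}). The argument gives a lower inhabitant of $\Gamma_G,\Phi,s_{i,j}\To p_{i+1}$. This is safe: continue the play with $j$ and Eve's reply.

Case (\ref{eq:conflict}). Here $i=d$. Each $f_l$ is derivable and so, being a flag, belongs to $\Phi$. Then Eve has lost the play.

All three cases are contradictory, so $A_G$ is empty.

Now suppose that Eve has no winning strategy. Then Adam has one, as the game is finite. Let Eve assign her variables one at a time. By backward induction, $\Gamma_G,\Phi\vdash p_i$ whenever $\Phi$ is the set of marks raised at a position of round $i$ from which Adam can force a win. If Eve is to assign $x$, both successors are such positions, and we use (\ref{eq:ask}). If Adam is to move, we use (\ref{eq:select}) with his winning choice. At the end of the play, we use (\ref{eq:conflict}). The initial position gives $\Gamma_G\vdash p_1$.
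\end{proof}

\begin{lemma}\label{lem:machine}
Let $g$ be admissible and $\mathcal L\in\mathsf N[g]$. From a word of length $n\ge2$ one can construct in polynomial time a selection game with $g(n)-3$ rounds, polynomially many marks and at least $n$ variables, which Eve wins iff the word is in $\mathcal L$.
\end{lemma}
\begin{proof}
Take a machine for $\mathcal L$ with time $n^{c\,g(n)}$ and polynomial space, for an integer $c\ge1$. Code its configurations by bit strings of one polynomial length. We may assume a unique accepting configuration, which is its own successor. Put $d=g(n)-3$ and $b=n^{4c}$. Since $d\ge g(n)/4$, the word is accepted iff the initial configuration leads to the accepting one in exactly $b^d$ steps.

The set $X_i$ contains the bits of $b+1$ strings $C^i_0,\dots,C^i_b$. The set $X_d$ also contains the auxiliary variables of a polynomial-size formula $\varphi$ in conjunctive normal form, obtained by the Cook--Levin construction. It can be satisfied by a choice of these auxiliary variables iff $C^d_0,\dots,C^d_b$ are configurations, each a successor of the one before. The conflicts forbid the violations of three requirements.
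\begin{enumerate}
\item $C^1_0$ is initial and $C^1_b$ is accepting. Each wrong bit is a singleton conflict.
\item If Adam selects $j$ in round $i$, then $C^{i+1}_0=C^i_{j-1}$ and $C^{i+1}_b=C^i_j$. The conflicts are $\{s_{i,j},x^v,y^{1-v}\}$, for corresponding bits $x,y$ and $v\in\{0,1\}$.
\item $\varphi$ holds. Each clause gives the conflict made of the marks that falsify its literals.
\end{enumerate}
Consider the start of round $i$, with no conflict yet complete. Requirement 1 or 2 prescribes values $C,C'$ for $C^i_0,C^i_b$. We claim that Eve can force a win iff $C$ leads to $C'$ in $b^{d-i+1}$ steps. For $i=d$, this is the property of $\varphi$. For $i<d$, she must respect the prescribed ends and is free to choose the strings in between. By downward induction, her choice wins iff every consecutive pair is joined by $b^{d-i}$ steps. This proves the claim, and the case $i=1$ is the lemma.
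\end{proof}

\begin{theorem}[Complexity by number of atoms]\label{thm:main}
Let $n$ denote the length of the input type.
\begin{enumerate}
\item On types with at most $\log^*n-4$ atoms, $\EMPTY$ and $\FINHAB$ are in $\mathsf P$.
\item For admissible $g$, on types with at most $\log^*n+g(n)$ atoms, both are $\mathsf N[g]$-complete.
\item In particular, for each constant $c\ge4$, both are $\mathsf{NP}$-complete on types with at most $\log^*n+c$ atoms.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:recursion}.1, and membership in part 2 from Proposition~\ref{prop:upper}.

For hardness, let $\mathcal L\in\mathsf N[g]$ and take a word of length $\ell\geq2$. Build $G$ by Lemma~\ref{lem:machine}. Compress the $N$ marks of $A_G$ by Proposition~\ref{prop:compress}, obtaining a type $A$. By Lemma~\ref{lem:game}, $A$ is empty iff the word is in $\mathcal L$. Since $\ell\le N\le|A|$, the number of atoms of $A$ is at most
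\[
(g(\ell)-3)+(\log^*N+3)\le\log^*|A|+g(|A|).
\]
This proves hardness of $\EMPTY$. The type $A$ has target $p_1$. So $(p_1\impl p_1)\impl A$ is infinite if $A$ is inhabited, and it is empty otherwise, by cut. It is longer than $A$ and has the same atoms. This proves hardness of $\FINHAB$. Part 3 is the case of constant $g$.
\end{proof}

\begin{corollary}
For either problem, the following hold.
\begin{enumerate}
\item Unless $\mathsf P=\mathsf{NP}$, there is no algorithm with time $(\tow(k-5)\cdot n)^{O(1)}$.
\item If the problem is $\mathsf{PSPACE}$-hard on types with $n^{o(1)}$ atoms, then $\mathsf{PSPACE}\subseteq\mathsf{NTIME}(2^{n^\varepsilon})$ for every $\varepsilon>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $k\le\log^*n+4$ and $n\geq2$ we have $\tow(k-5)<n$, which gives 1. For 2, compose the reduction with the algorithm of Proposition~\ref{prop:upper}, taking $g=k$.
\end{proof}

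By contrast, $n^\varepsilon$ atoms suffice for $\mathsf{PSPACE}$-hardness for every $\varepsilon>0$, by padding the instances of \cite{Sta,Hir} with copies of a fresh atom as premisses.

\section{Counting inhabitants}\label{sec:counting}

The counting theorem of \cite{EMP} applies to types known to be finite. With few atoms, this knowledge is worth a lot.

\begin{proposition}\label{prop:countupper}
For a finite type $A$ of length $n$ with $k$ atoms, $\#(A)$ can be computed in deterministic time $n^{O(k)}$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:stretch}, all inhabitants have height less than $k$. Unfold (\ref{eq:count}) through $k$ nested sums and replace the remaining calls by $0$. The resulting expression counts exactly the inhabitants of such height. Each sum has at most $kn$ terms and each product at most $n$ factors. So the expression, and the binary representation of its value, have size $n^{O(k)}$.
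\end{proof}

With $\log^*n+4$ atoms, the hypothesis of the counting theorem is therefore $\mathsf{NP}$-complete to check, while the count then takes only time $n^{O(\log^*n)}$. Nevertheless, neither part of Theorem~\ref{thm:recursion} carries over to counting. We begin with recursion on types, where we allow sums and products, as in \cite{EMP}, together with any finite number of auxiliary functions and arbitrary case distinctions.

\begin{definition}[Polynomial recursion]
A polynomial recursion over $Q$ is a map $v$ from the types over $Q$ to some $\Rat^r$, together with a finite set $\mathcal P$ of polynomial maps $\Rat^{2r}\to\Rat^r$, such that for all $B,A$ there is $P\in\mathcal P$ with $v(B\impl A)=P(v(B),v(A))$. It counts if the first coordinate of $v(A)$ is $\#(A)$ for every finite $A$.
\end{definition}

\begin{theorem}[No counting by recursion on types]
There is a polynomial recursion that counts over one atom, but none over two atoms.
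\end{theorem}
\begin{proof}
Over one atom, the inhabitants of a finite type have height $0$, so $\#(A)$ is the number of atomic premisses. Take $v(p)=(0,1)$ and $v(B\impl A)=(v_1(A)+v_2(B),0)$.

Suppose $v$ counts over $\{p,q\}$, with dimension $r$. For $f=\sum_{i=0}^ra_ix^i\in\Nat[x]$, let $A_f$ have target $p$ and, for each $i$, exactly $a_i$ premisses $q^{[i]}\impl p$. By (\ref{eq:count}),
\[
\#(q^{[j]}\impl A_f)=f(j)\qquad(j\ge0).
\]
The vector $v(q^{[j]}\impl A_f)$ arises from $v(A_f)$ by $j$ maps of the form $P(v(q),\cdot)$. So $(f(0),\dots,f(r))$ lies in the image of one of finitely many polynomial maps $\Rat^r\to\Rat^{r+1}$, and this finite family does not depend on $f$.

Any $r+1$ polynomials in $r$ variables are algebraically dependent. Hence each image lies in the zero set of a nonzero polynomial. The product $R$ of these polynomials is nonzero, and $R(f(0),\dots,f(r))=0$ for all $f$ as above. The linear map from $(a_0,\dots,a_r)$ to $(f(0),\dots,f(r))$ is invertible, since it has a Vandermonde matrix. Composing it with $R$ gives a nonzero polynomial that vanishes on $\Nat^{r+1}$, which is impossible.
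\end{proof}

We turn to running time. Counts can be so large that writing them down is already expensive. To show that this is not the only obstacle, we use types whose counts are short. The idea is to store vertices of a graph as multiplicities of atoms in the context.

\begin{lemma}\label{lem:clique}
From a simple graph on $\{1,\dots,m\}$ and a number $h$ with $2\le h\le m$, one can construct in polynomial time a finite type $A$ with $2h+3$ atoms, such that $\#(A)$ has $m^{O(1)}$ bits and the number of $h$-cliques can be recovered from it in polynomial time.
\end{lemma}
\begin{proof}
Define integer polynomials
\[
\delta_u(x)=(-1)^{m-u}\binom{m-1}{u-1}\prod_{u'\ne u}(x-u'),\qquad
E(x,y)=\sum_{(u,u')\text{ adjacent}}\delta_u(x)\,\delta_{u'}(y),
\]
where $u,u'$ range over the vertices. At a vertex $x$, the value $\delta_u(x)$ is $(m-1)!$ if $x=u$ and $0$ otherwise. So $E$ takes the value $D=((m-1)!)^2$ on adjacent pairs of vertices and $0$ on all other pairs.

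Let $t$ be least with $2^t>m^hD^{\binom h2}$. It is polynomial in $m$. Expand $E$, reduce its coefficients modulo $2^t$ into $[0,2^t)$, and write them in binary. This gives, in polynomial time, a set $T$ of triples of natural numbers, with $\alpha,\beta<m$ and $\gamma<t$, such that
\[
\bar E(x,y):=\sum_{(\alpha,\beta,\gamma)\in T}x^\alpha y^\beta2^\gamma\equiv E(x,y)\pmod{2^t}.
\]

Take atoms $p_0,\dots,p_h$, $a_1,\dots,a_h$, $z$ and $q$. For $1\le i<j\le h$, let $B_{ij}$ have target $q$ and one premiss $a_i^{[\alpha]}\impl a_j^{[\beta]}\impl z^{[\gamma]}\impl q$ for each triple in $T$. Let $A$ have target $p_0$ and these premisses:
\begin{itemize}
\item two copies of $z$;
\item $(a_i^{[u]}\impl p_i)\impl p_{i-1}$, for $1\le i\le h$ and $1\le u\le m$;
\item one type with target $p_h$ whose premisses are the $B_{ij}$.
\end{itemize}
On its way from $p_0$ to $p_h$, the search chooses vertices $u_1,\dots,u_h$ and puts $u_i$ copies of $a_i$ into the context. In that context $B_{ij}$ has $\bar E(u_i,u_j)$ inhabitants. Hence, if $\kappa$ is the number of $h$-cliques,
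\[
\#(A)=\sum_{u_1,\dots,u_h}\ \prod_{i<j}\bar E(u_i,u_j)\ \equiv\ h!\,\kappa\,D^{\binom h2}\pmod{2^t}.
\]
Since $h!\,\kappa\le m^h$, the right-hand side is less than $2^t$, so $\kappa$ can be recovered. Finally, $\#(A)\le m^h(2^tm^{2m})^{h^2}$, a number with $m^{O(1)}$ bits.
\end{proof}

We use two published results. Counting $h$-cliques, with parameter $h$, is $\#\mathsf W[1]$-complete \cite{FlG}. Under the exponential time hypothesis, the existence of an $h$-clique in a graph on $m$ vertices cannot be decided in time $f(h)\,m^{o(h)}$ for any computable $f$ \cite{CHKX}.

\begin{theorem}[Cost of counting]
Computing $\#(A)$ for finite types $A$, with the number $k$ of atoms as parameter, is $\#\mathsf W[1]$-hard under parameterized Turing reductions. Under the exponential time hypothesis, it cannot be done in time $f(k)\,(|A|+\ell)^{o(k)}$ for any computable $f$, where $\ell$ is the number of bits of $\#(A)$.
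\end{theorem}
\begin{proof}
Lemma~\ref{lem:clique} is a reduction from counting $h$-cliques with one query, in which $k=2h+3$ and $|A|+\ell=m^{O(1)}$.
\end{proof}

Under that hypothesis, the exponent in Proposition~\ref{prop:countupper} is thus optimal up to a constant factor.

\section{Final Remarks}

The three problems that \cite{EMP} treats uniformly come apart when atoms are scarce. Emptiness and finiteness have the same complexity throughout the range covered by Theorem~\ref{thm:main}. They ignore multiplicities in contexts, so they need about $\log^*n$ atoms to tell $n$ items apart. Counting sees multiplicities, and one atom can then hold any of $n$ values.

Finite models for the implicational fragment were studied by Urquhart \cite{Urq} and de Bruijn \cite{dB}, and more recently in \cite{RHJ}. The model $W(Q)$ is a redundant version of theirs, and the emptiness half of Theorem~\ref{thm:recursion} only quantifies what is known from that work. With conjunction and disjunction available there is no analogue of our scale, since two atoms already give $\mathsf{PSPACE}$-completeness \cite{Ryb}. Schubert, Urzyczyn and Zdanowski \cite{SUZ} obtain $\mathsf{NP}$-complete and $\mathsf{coNP}$-complete implicational fragments by restricting the shape of formulas, with no bound on the number of atoms. They also separate data atoms from control atoms, much as we separate flags from the rest.

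Several of our devices have precedents. Coding many objects by shallow nesting, in order to prove tower lower bounds, is the method of Frick and Grohe \cite{FG}. Achilleos, Lampis and Mitsou \cite{ALM} applied it to modal depth, and theirs is the closest lower bound we know. Premisses of the form (\ref{eq:ask}) are familiar from proofs of $\mathsf{PSPACE}$-hardness \cite{Sta,Urz}, and the subdivision of runs in Lemma~\ref{lem:machine} goes back to Savitch \cite{Sav} and Nepomnja\v{s}\v{c}i\u{\i} \cite{Nep}. To our knowledge, the new contributions are the compression that preserves counts, the finite recursion for finiteness, the matching bounds of Theorem~\ref{thm:main}, and the two lower bounds for counting.

We have not determined what happens with $\log^*n+c$ atoms for $-3\le c\le3$. Neither the model nor the first level of codes was optimized, and the exact models of \cite{dB,RHJ} may narrow this window.

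\appendix
\section{Proofs}

\noindent\textbf{Lemma~\ref{lem:stretch} (Stretching).}
\emph{For an atomic sequent $\sigma$ with at most $k$ atoms, the following are equivalent: (a) $\sigma$ is infinite; (b) $\sigma$ has arbitrarily long paths; (c) $\sigma$ has a path of length $k$; (d) some path from $\sigma$ repeats a conclusion. If $\sigma$ is finite, all its inhabitants have height less than $k$.}
\begin{proof}
For $d\ge1$, there is a path of length $d$ iff there is an inhabitant of height at least $d$. From an inhabitant, repeatedly pass to a highest argument. From a path, start with an inhabitant of its last sequent and work backwards, filling the other arguments with arbitrary inhabitants.

There are finitely many inhabitants of each height, so (a) and (b) are equivalent. Clearly (b) implies (c). A path of length $k$ has $k+1$ conclusions, so (c) implies (d). Finally, a step remains available in any larger context. So the steps between two equal conclusions can be repeated at will, and (d) implies (b). The last statement follows from the equivalence of (a) and (c).
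\end{proof}

\noindent\textbf{Lemma~\ref{lem:refute} (Refutation).}
\emph{The following are equivalent: (a) $\Gamma\nvdash p$; (b) $\Gamma\To p$ has a witness none of whose obligations is derivable; (c) some world of $W(Q)$ forces $\Gamma$ but not $p$. Consequently, for sequents over $Q$, $\Gamma\vdash A$ iff every world forcing $\Gamma$ forces $A$.}
\begin{proof}
Soundness gives (a) from (c).

Assume (a). Take $\Delta$ maximal with $\Gamma\subseteq\Delta\subseteq\Sub$ and $\Delta\nvdash p$. Then $p\notin\Delta$. By cut and maximality, $\Delta$ contains every member of $\Sub$ that it derives. Let $H\in\Delta$ with $\tg(H)\notin\Delta$. Then $\Delta\nvdash\tg(H)$, so $H$ has a premiss $\vec C\impl r$ with $\Delta,\vec C\nvdash r$. Choose it. If $\vec C\subseteq\Delta$, it is local. Otherwise $\Delta,\vec C\vdash p$ by maximality, and so $\Delta,p,\vec C\nvdash r$ by cut. This proves (b).

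We derive (c) from (b) by induction on the number of atoms of $Q$ that are not members of $\Gamma$. This number is smaller for each obligation, whose context contains $p$. Each obligation satisfies (a), hence (b), hence (c) by induction. So for each obligation there is a world forcing $\Delta,p,\vec C$ but not $r$. Let $X$ contain one such world for each obligation, and let $F=Q\setminus\Delta$. Then $p\in F$, and the first component of each member of $X$ is contained in $F\setminus\{p\}$. So $w=(F,X)$ is a world. It does not force $p$, and all worlds strictly above it force $\Delta$.

It remains to show that $w$ forces each $H\in\Delta$, which we do by induction on $|H|$. This is clear if $\tg(H)\in\Delta$. Otherwise it suffices that $w$ does not force the chosen premiss $\vec C\impl r$. If that premiss is local, $w$ forces $\vec C$ by induction and does not force $r$. If it is not local, a member of $X$ forces $\vec C$ and not $r$.

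For the last statement, move the premisses of $A$ into the context.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:worlds}.}
\emph{The number $\omega_k=|W(Q)|$ satisfies $(4k\cdot2^{\omega_k})^{2k}\le\tow(k+3)$.}
\begin{proof}
We first show $4(k+1)\omega_k\le\tow(k+2)$ by induction. For $k=1$ we have $\omega_1=1$ and $8\le16$. Let $k\ge2$ and $T=\tow(k+1)$, so that $T\ge4k\omega_{k-1}\ge4k$. The number $u$ of worlds with $F\ne Q$ is at most $k\omega_{k-1}\le T/4$, and $\omega_k=u+2^u\le2^{u+1}$. Hence
\[
4(k+1)\omega_k\le8(k+1)\,2^{T/4}\le2^{3k}\,2^{T/4}\le2^T.
\]
The binary logarithm of $(4k\cdot2^{\omega_k})^{2k}$ is $2k(\omega_k+2+\log_2k)$. For $k=1$ this is $6\le\tow(3)$. For $k\ge2$ we have $2+\log_2k\le2^k-1\le\omega_k$, so it is at most $4k\omega_k\le\tow(k+2)$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:codesize}.}
\emph{We have $m_j\ge\tow(j+1)$. Given $N$, one can list $N$ members of $K_j$, for the least $j$ with $m_j\ge N$, in time polynomial in $N$.}
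\begin{proof}
We have $m_{j+1}=\binom{m_j}{\lfloor m_j/2\rfloor}$. So $m_0,\dots,m_3$ are $4,6,20,184756$, against the towers $2,4,16,65536$. From $j=3$ on, even $m_j\ge2\,\tow(j+1)$ holds: if $m_j\ge2T$ with $T\ge3$, then $m_{j+1}\ge\binom{2T}{T}\ge2\cdot2^T$.

The members of $K_j$ have a common length $\ell_j$, with $\ell_0=1$, $\ell_1=3$ and $\ell_{j+1}=\lfloor m_j/2\rfloor\ell_j+1$. By induction $\ell_j\le m_j$, because $m^2/2+1\le\binom m3\le\binom m{\lfloor m/2\rfloor}$ for $m\ge6$. If $j$ is least with $m_j\ge N$, then each $K_i$ with $i<j$ has fewer than $N$ members, each of length less than $N$. List these sets in turn. For $j>0$, the first $N$ subsets of $K_{j-1}$ of the required size, in lexicographic order, then give $N$ codes of length at most $N^2$. For $j=0$ there is nothing to compute.
\end{proof}

\end{document}
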